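# Limits of Targeted Chart Review for Risk Prediction with Proxy Event Times

Claude

*Autonomous unpublished manuscript*

**Summary.** Electronic health records supply error-prone onset times for all $N$ patients in a cohort, whereas chart review can verify disease status for only $n\ll N$. Under a semiparametric transformation model and random review, Chan et al. (2021) found that the proxies remove the first-order estimation error in every direction except along the coefficient vector. We ask how much of the remaining error can be removed by choosing the charts. Let $L=1+\log(N/n)$, and suppose the proxy errors are additive on the scale of the transformation model. For every resulting distribution of the unlabeled data with nonzero coefficients, we construct a family of models that share it. On this family no selection rule and no estimator can beat the rate $n^{-1/2}$ under proportional odds, or $(nL)^{-1/2}$ under the probit and proportional hazards models. This holds even with sequential selection and exact onset times.

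The logarithmic gains are attainable when $N/n\to\infty$ and $L\le\sqrt n$. For the probit model we take normal covariates, known covariate and follow-up distributions, an unknown smooth baseline, and an unknown error distribution with a regular left tail of exponent $\gamma\in(1,2]$. The minimax rate is then $(nL^{1-1/\gamma})^{-1/2}$ for one wave of review and $(nL^{2-2/\gamma})^{-1/2}$ for two or more. For proportional hazards, the bound is attained in a constructed two-proxy example with known unlabeled distribution.

## 1. Introduction

Risk models built from electronic health records (EHRs) usually rely on two kinds of outcome information. Proxy event times, such as the date of a first diagnostic code, are available for everyone but are inaccurate. Chart review is accurate but expensive, and often establishes only whether the disease began before the end of follow-up. The number of reviewed charts then governs the precision of the analysis.

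Mis-measured durations still carry the direction of the regression coefficients, which rank methods can recover (Abrevaya and Hausman, 1999). Chan et al. (2021) combined this information with $n$ randomly sampled current status labels under a semiparametric transformation model. For a cohort of size $N\gg n$ they found a "space collapse": to first order, the error of their estimator lies on the line spanned by the true coefficient vector, where it has order $n^{-1/2}$. Zhou et al. (2026) developed a related augmentation for doubly censored data, also with random labels and at rate $n^{-1/2}$. The length of the coefficient vector is thus the remaining obstacle. Since the proxies are seen before any chart is opened, one may hope to overcome it by selecting the charts.

Informative selection has been studied for two-phase designs (Tao et al., 2020), for multi-wave designs (McIsaac and Cook, 2015; Chen and Lumley, 2020; Kluger and Bates, 2026), and for surrogate-guided review (Tan and Heagerty, 2019; Park and Lee, 2026). To our knowledge, this work neither bounds all selection rules in the present model nor determines how the attainable rate depends on $N/n$. The closest rate result is that of Wang et al. (2019) for linear regression, where selecting extreme normal covariates divides the variance of the slopes by $\log N$. We show that selection on covariates alone gives no such gain here.

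In this paper we show that the largest possible gain depends on the link function. When errors are additive on the scale of the transformation model, targeted review can gain at most a constant factor in squared error under proportional odds (PO). Under the probit and proportional hazards (PH) models it can gain at most a factor of order $\log(N/n)$. We attain the probit bound over a semiparametric class with normal covariates, which contains the simulation model of Chan et al. (2021). We attain the PH bound in an example. The probit procedure reviews patients whose proxy is very early although their covariates indicate very low risk. This preference for surprising records resembles local case-control sampling (Fithian and Hastie, 2014).

Section 2 gives the lower bounds and the matching procedures. Section 3 applies them to the simulation model of Chan et al. (2021), and Section 4 discusses their scope. Proofs are in the appendices.

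## 2. Methods

The cohort consists of $N$ independent and identically distributed subjects. Each has an onset time $T$, a follow-up time $C$, covariates $Z\in\mathbb R^p$ and proxies $\mathcal T_1,\dots,\mathcal T_K$. As in Chan et al. (2021), we assume
$$h(T)=\eta-\beta^\top Z,\qquad \mathcal H(\mathcal T_k)=\mathcal H(T)+\epsilon_k,\quad k=1,\dots,K. \tag{1}$$
Here $h$ and $\mathcal H$ are smooth increasing bijections from $(0,\infty)$ to $\mathbb R$. The variables $\eta$, $\epsilon=(\epsilon_1,\dots,\epsilon_K)$ and $(Z,C)$ are independent, and the law of $\epsilon$ is unspecified. The distribution function $g$ of $\eta$ is known: it is $e^u/(1+e^u)$ for PO, $\Phi(u)$ for probit, and $1-\exp(-e^u)$ for PH.

We call a model *aligned* if one can take $\mathcal H=h$. Log-logistic, log-normal and Weibull regressions with multiplicative errors are all aligned.

A *procedure* sees the unlabeled record $\{Z,C,\mathcal T_k\wedge C,I(\mathcal T_k\le C):k\le K\}$ of every subject. It selects at most $n\le N$ distinct subjects, possibly at random, and learns their labels $\delta=I(T\le C)$. It then computes $\hat\beta$ from everything it has seen. We distinguish three kinds of selection.

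- *Sequential* selection may use all unlabeled records and all earlier labels.
- *One-wave* selection may use all unlabeled records but no labels.
- *Blind* selection may use covariates, follow-up times and earlier labels, but no proxies. Random review is blind.

Throughout, $L=1+\log(N/n)$.

### 2.1 Lower Bounds

We first construct models that unlabeled data cannot separate. Start from any aligned *base model* with parameters $\beta^\circ\ne0$ and $h^\circ$, so that
$$h^\circ(\mathcal T_k)=S-\beta^{\circ\top}Z+\epsilon_k^\circ,\qquad S\sim g.$$
For each of the three links and each $\sigma\in(0,1)$, we can write
$$S=\sigma\eta+\xi,\qquad \eta\sim g,\quad \xi\text{ independent of }\eta. \tag{2}$$
These decompositions are classical. They underlie positive stable frailties (Hougaard, 1986) and bridge distributions (Wang and Louis, 2003), and we recall them in Appendix A.

Keep the proxies and $(Z,C)$, and define a new onset time by
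$$h^\circ(T)=Y-\beta^{\circ\top}Z,\qquad Y=\sigma\eta+\mu .$$
The resulting law $P_{\sigma,\mu}$ is an aligned model (1) with
$$\beta=\beta^\circ/\sigma,\qquad h=(h^\circ-\mu)/\sigma,\qquad \epsilon_k=(\epsilon^\circ_k+\xi-\mu)/\sigma .$$
Its unlabeled distribution does not depend on $(\sigma,\mu)$. Its label is $\delta=I(Y\le A)$, where $A=h^\circ(C)+\beta^{\circ\top}Z$. Fix $0<\sigma_1<\sigma_2<1$ and let
$$\mathcal F=\{P_{\sigma,\mu}:\sigma_1\le\sigma\le\sigma_2,\ |\mu|\le1\}.$$

**Theorem 1.** *There is a constant $c>0$, depending only on $\sigma_1$ and $\sigma_2$, such that for every aligned base model, all $N\ge n\ge1$ and every sequential procedure,*
$$\sup_{P\in\mathcal F}P\left\{\|\hat\beta-\beta\|\ge\frac{c\,\|\beta\|}{\sqrt{nG}}\right\}\ge\frac14,\qquad G=\begin{cases}1&\text{for PO},\\ L&\text{for probit and PH}.\end{cases}$$
*For blind procedures the bound holds with $G=1$ under all three links. Both statements remain true if the procedure knows the base model and each review reveals $T$ itself.*

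The constant does not depend on the covariate distribution, the number of proxies or the law of $\epsilon^\circ$. The bound is therefore not a consequence of uninformative proxies. Under PO, the rate of Chan et al. (2021) cannot be improved on any of these families, however large the cohort.

### 2.2 Estimation

We now show that the factor $L$ cannot be removed from Theorem 1. From here on, reviews return only $\delta$, the dimension $p$ is fixed, and
$$n\to\infty,\qquad N/n\to\infty,\qquad L\le\sqrt n. \tag{3}$$

#### 2.2.1 Optimal Rates under the Probit Model

For $1<\gamma\le2$ and $M>1$, let $\mathcal P_\gamma(M)$ consist of the aligned probit models that satisfy the following conditions.

**(C1)** $Z\sim N(0,I_p)$. The time $C$ is independent of $Z$ and has a fixed, known density that is bounded away from zero on $[1,2]$.

**(C2)** $M^{-1}\le\|\beta\|\le M$. On $[1,2]$ we have $|h|,|h'|,|h''|\le M$ and $h'\ge M^{-1}$.

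**(C3)** The distribution function $F$ of $\epsilon_1$ is positive, and $F(-e_0)\ge M^{-1}$ for some $e_0\in[M^{-1},M]$. On $(-\infty,-e_0]$, the function $r=(\log F)'$ is continuously differentiable with
$$M^{-1}|x|^{\gamma-1}\le r(x)\le M|x|^{\gamma-1},\qquad -M\le r'(x)\le0 .$$

The interval $[1,2]$ only fixes the time scale. Condition (C3) leaves $F$ arbitrary to the right of $-e_0$, and it places no restriction on the other proxies.

**Theorem 2.** *Assume (3), and let $M$ be sufficiently large given $\gamma$. The minimax rates $a_n$ over $\mathcal P_\gamma(M)$ are as follows.*

| Selection | Rate $a_n$ |
|---|---|
| Blind | $n^{-1/2}$ |
| One-wave | $(nL^{1-1/\gamma})^{-1/2}$ |
| Sequential | $(nL^{2-2/\gamma})^{-1/2}$ |

*That is, some procedure of each kind has $\|\hat\beta-\beta\|=O_p(a_n)$ uniformly over the class. For some $c>0$, every procedure of that kind has $\sup_P P(\|\hat\beta-\beta\|\ge ca_n)\ge1/4$. Two waves of review attain the sequential rate.*

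To construct the procedures, retain each record having $C\in[1,2]$ with probability inversely proportional to the density of $C$. Follow-up in the retained records is uniform on $[1,2]$. Split these records into five equal parts, one for each step below. The constants $\kappa$ and $B$ depend only on $(M,\gamma)$ and are chosen in Appendix D.

1. **Direction.** Let $\hat b$ be the unit vector along $-\sum_i Z_iI(\mathcal T_{1i}\le1)$, as in Brillinger (1983). Put $X=\hat b^\top Z$, so that large $X$ means low risk. Given $\hat b$, and after a slight rescaling of $h$ and $\epsilon$, we have $h(T)=\theta X+\eta$ with a new standard normal $\eta$ and $\theta=\|\beta\|+O_p(N^{-1})$.

2. **Early proxies.** Let $t$ be the empirical $e^{-\kappa L}$-quantile of $\mathcal T_1\wedge1$, and put $\mathcal A=\{\mathcal T_1\le t\}$.

3. **Cells.** For even $j$ with $2\le j\le J=B(\kappa L)^{1-1/\gamma}+1$, define cell $j$ as $\mathcal A\cap\{|X-j|<1\}$. Let $\lambda_j$ be the log ratio of the number of its records with $X<j$ to the number with $X>j$.

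4. **Pilot.** Review at most $n/2$ charts, stratified on $C$ alone, to obtain the estimators $\tilde\theta$ and $\tilde h$ of Appendix D. Let $\hat\jmath$ minimize $|\lambda_j-(1+\tilde\theta^2)j|$.

5. **Targeted review.** Accept a record in cell $j$ with probability $\exp\{\lambda_j(X-j)-|\lambda_j|\}$. The two-wave procedure reviews the first $m=\lfloor n/2\rfloor$ accepted records of cell $\hat\jmath$. The one-wave procedure reviews the first $m=\lfloor n/J\rfloor$ of every cell, at the same time as the pilot.

The estimator rests on an identity that does not involve $F$. For an accepted record in cell $j$, write $U=X-j$ and $V=h(T)$, and put
$$d_j=\lambda_j-(1+\theta^2)j .$$
Let $\pi_x(v)\propto\phi(v-\theta x)F\{h(t)-v\}$ be the density of $V$ given $X=x$ and $\mathcal A$. Expanding the normal densities shows that $(U,V)$ has density proportional to
$$\exp\{(d_j+\theta v)u-(1+\theta^2)u^2/2\}\,\pi_j(v),\qquad |u|<1 . \tag{4}$$
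With $k(u)=1-u^2$, integration by parts in $u$ gives
$$E\big[k(U)\{d_j+\theta V-(1+\theta^2)U\}-2U\mid V\big]=0 . \tag{5}$$

We convert (5) to observable quantities by a standard device for current status data (see van der Laan and Robins, 1998). If $a$ is Lipschitz and vanishes outside $(1,2)$, and $w$ is bounded, then
$$E\{\delta\,a'(C)w(U)\}=-E\{a(T)w(U)\}. \tag{6}$$
Let $\omega(s)=(s-1)(2-s)$ on $[1,2]$ and zero elsewhere. Multiplying (5) by $\omega(T)$ and applying (6) leads to
$$\hat d=\frac{\sum_i\delta_i\big[\omega'(C_i)U_i\{2+(1+\tilde\theta^2)k(U_i)\}-\tilde\theta\,(\omega\tilde h)'(C_i)k(U_i)\big]}{\sum_i\delta_i\,\omega'(C_i)k(U_i)}, \tag{7}$$
where the sums run over the $m$ reviewed records of cell $\hat\jmath$. The final estimator is
$$\hat\beta=-\hat\theta\,\hat b,\qquad \hat\theta=\big\{(\lambda_{\hat\jmath}-\hat d)/\hat\jmath-1\big\}_+^{1/2}. \tag{8}$$
If any step cannot be carried out, we set $\hat\beta=0$.

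We show in Appendix D that $\hat d$ has the ordinary error $O_p(m^{-1/2})$. The gain comes from the division by $\hat\jmath\asymp L^{1-1/\gamma}$ in (8). The useful cells are those in which the early proxy and the low risk score offset each other, so that the label is uncertain. Their position depends on $\theta$, and a one-wave design must spread its budget to cover them. A similar benefit of adaptivity occurs in mean estimation from one-bit measurements (Kipnis and Duchi, 2022).

#### 2.2.2 Sharpness under Proportional Hazards

**Theorem 3.** *Consider the PH base model with $h^\circ=\log$, $\|\beta^\circ\|=1$, independent $Z\sim N(0,I_p)$ and $C\sim\mathrm{Uniform}[1,2]$, and $\epsilon^\circ=(-\Xi,-2\Xi)$ with $\Xi$ standard exponential. Under (3), a two-wave procedure that knows the base model achieves $\|\hat\beta-\beta\|=O_p\{(nL)^{-1/2}\}$ uniformly over $\mathcal F$.*

This example is built so that the two proxies together reveal $S$. Its purpose is to show that the PH bound in Theorem 1 has the correct order.

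## 3. Application to a Log-Normal Model with Mixture Errors

The simulations of Chan et al. (2021) use the probit link with $h(t)=3\log(t/4)$, normal covariates and uniform follow-up. Their two proxies have normal mixture errors on the log scale, so the model is aligned.

Every finite mixture of nondegenerate normal laws satisfies (C3) with $\gamma=2$ and large $M$. Indeed, one component dominates $F$ and its first two derivatives in the left tail by an exponential factor. Hence $r(x)/|x|$ and $-r'(x)$ both tend to the inverse variance of that component. After standardizing $Z$ and rescaling time, the simulation model therefore belongs to $\mathcal P_2(M)$. Under (3), the two-wave estimator (8) has error $O_p\{(nL)^{-1/2}\}$ there, compared with order $n^{-1/2}$ under random review.

The lower bound also applies to this model when the two errors are drawn independently. On the scale of $h$, every mixture component has variance at least $0.09$. The errors thus contain a common independent $N(0,0.04)$ summand, and the model equals $P_{\sigma,0}$ with $\sigma=1.04^{-1/2}$ for a suitable base model. By Theorem 1, no procedure improves on $(nL)^{-1/2}$ uniformly over a family $\mathcal F$ around this value of $\sigma$.

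## 4. Discussion

In aligned models, the direction left over by the space collapse resists both additional unlabeled data and careful selection. When $N$ is polynomial in $n$, targeted review of $n$ charts on a family $\mathcal F$ is worth at most order $n\log n$ random reviews under probit and PH, and order $n$ under PO.

Theorem 1 bounds the minimax risk over any class containing one of the families $\mathcal F$. It makes no pointwise claim at $\sigma=1$ or at models that are not aligned. Our upper bounds concern orders of magnitude, and we have not studied finite-sample performance. They use known covariate and follow-up distributions, and they rely on the link and the independence of the errors far into the tails. We have not determined the semiparametric rate for PH with a single proxy.

# Supplementary Material

We write $\lesssim$ for inequality up to a constant that is uniform in $n$, $N$ and the models under consideration. In Appendix B these constants depend only on $(\sigma_1,\sigma_2)$.

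## Appendix A. Verification of the Decomposition

For probit, take $\xi\sim N(0,1-\sigma^2)$.

For PO, let $\xi$ have the rescaled bridge density (Wang and Louis, 2003)
$$\nu_\sigma(x)=\frac{\sin\pi\sigma}{2\pi\sigma(\cosh x+\cos\pi\sigma)} .$$
Its characteristic function is $\sinh(\pi\sigma u)/\{\sigma\sinh(\pi u)\}$. The logistic characteristic function is $\pi u/\sinh(\pi u)$, so (2) follows.

For PH, let $\eta'\sim g$ and $\Theta\sim\mathrm{Uniform}(0,\pi)$ be independent, and put $\xi=(1-\sigma)\eta'+b_\sigma(\Theta)$, where
$$b_\sigma(u)=\log\sin u-\sigma\log\sin(\sigma u)-(1-\sigma)\log\sin\{(1-\sigma)u\}.$$
The representation of Kanter (1975) states that $e^{-\xi/\sigma}$ has Laplace transform $\exp(-u^\sigma)$. Hence
$$P(\sigma\eta+\xi>s)=E\exp(-e^{s/\sigma}e^{-\xi/\sigma})=\exp(-e^s).$$

## Appendix B. Proof of Theorem 1

### B1. Information in a sequential review

Consider the path $\mu=-\ell(\sigma-\sigma_1)$, with $\ell=0$ unless stated otherwise. A dot denotes the derivative in $\sigma$ along this path.

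Let $\mathcal D$ consist of $(S_i,Z_i,C_i,\epsilon_i^\circ)_{i\le N}$ and the randomization used by the procedure. It determines the unlabeled data, and its law is free of $\sigma$. Given $\mathcal D$, the answers that the $N$ charts would return are independent. Let $I_i(\sigma)$ be the conditional Fisher information of answer $i$, and let $\mathcal R$ be the reviewed set. Put
$$\mathcal I(\sigma)=E_\sigma\sum_{i\in\mathcal R}I_i(\sigma).$$
In every case below, the conditional densities are positive and continuously differentiable in $\sigma$, and each $I_i(\sigma)$ is bounded in $\sigma$.

**Lemma A1.** *If $\int_a^b\mathcal I^{1/2}\le1$, then $P_\sigma\{\|\hat\beta-\beta\|\ge(b-a)\|\beta\|/2\}\ge1/4$ for $\sigma=a$ or $\sigma=b$.*

*Proof.* Given $\mathcal D$, the likelihood is the product of the conditional densities of the successive answers. For almost every $\sigma$ their scores are martingale differences, so the total score has second moment $\mathcal I(\sigma)$. Integrating the derivative of the likelihood bounds the total variation distance between the endpoint laws by $\frac12\int_a^b\mathcal I^{1/2}\le\frac12$. The two error probabilities of any test therefore sum to at least $1/2$. Finally, the distance $\|\beta^\circ\|(b-a)/(ab)$ between the two coefficient vectors is at least $b-a$ times the norm of either. ∎

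**Lemma A2.** *Suppose $x_i\ge0$ are random variables with $Ee^{x_i}\lesssim1$. For $0<a\le2$ and any random set $\mathcal R$ of size at most $n$, we have $E\sum_{i\in\mathcal R}x_i^a\lesssim nL^a$.*

*Proof.* We have $x_i^a\le2L^a+2(x_i-L)_+^a$, and $\sum_{i\le N}E(x_i-L)_+^a\lesssim Ne^{-L}\le n$. ∎

It suffices to prove $\mathcal I\lesssim nG$. Lemma A1 then applies on $[\sigma_1,\sigma_1+c(nG)^{-1/2}]$ for small $c$. We let a review reveal $Y$, which together with $\mathcal D$ determines $T$ and $\delta$. The information is then a function $I(S_i)$, and we write $q(y\mid s)$ for the density of $Y$ given $S=s$.

### B2. The PO and probit links

For PO,
$$q(y\mid s)=\frac{g'(y/\sigma)\,\nu_\sigma(s-y)}{\sigma g'(s)}\lesssim e^{-|y|/\sigma-|s-y|+|s|}\le e^{-(1/\sigma_2-1)|y|}.$$
Both $(\log g')'$ and $\partial_\sigma\log\nu_\sigma$ are bounded, so $|\partial_\sigma\log q|\lesssim1+|y|$. Thus $I(s)\lesssim1$ for all $s$, and $\mathcal I\lesssim n$.

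For probit, $Y$ given $S=s$ is $N\{\sigma^2s,\sigma^2(1-\sigma^2)\}$, so
$$I(s)\lesssim1+s^2. \tag{A.1}$$
Lemma A2 with $x_i=S_i^2/4$ and $a=1$ gives $\mathcal I\lesssim nL$.

### B3. The PH link

Let the review also reveal $\Theta$, and allow any $\ell\ge0$. Put $\Gamma=e^\eta+e^{\eta'}$ and $Q=e^\eta/\Gamma$. Then $\Gamma\sim\mathrm{Gamma}(2,1)$, $Q$ is uniform on $(0,1)$, and $\Gamma,Q,\Theta$ are independent.

On $(0,\pi)$ we have $-\log(\sin u/u)=\sum_{j\ge1}c_ju^{2j}$ with all $c_j>0$. Substituting this in $b_\sigma$ gives $S=\log\Gamma-D$, where $D=D_1+D_2$ and
$$D_1=\sigma\log\frac\sigma Q+(1-\sigma)\log\frac{1-\sigma}{1-Q},\qquad D_2=\sum_{j\ge1}c_j\{1-\sigma^{2j+1}-(1-\sigma)^{2j+1}\}\Theta^{2j}.$$
Both terms are nonnegative. Termwise differentiation gives $|\dot D_2|\lesssim\min(1,D_2)$, and hence $|\dot b_\sigma|\lesssim1$.

Let $\zeta=\operatorname{logit}Q-\operatorname{logit}\sigma$. As a function of $\zeta$, $D_1$ has minimum zero at $\zeta=0$ and second derivative $Q(1-Q)$. Therefore
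$$|\zeta|\lesssim\sqrt D+D. \tag{A.2}$$

Taking integer moments in $e^S=\Gamma e^{-D}$ gives $Ee^{-jD}=1/(j+1)$, so $e^{-D}$ is uniform. It follows that $\mathcal E=\Gamma-e^S$ is standard exponential and independent of $S$. Moreover,
$$D=\log(1+\mathcal Ee^{-S})\le\mathcal Ee^{-S}. \tag{A.3}$$

The density of $(Y,\Theta,S)$ is $\{\pi\sigma(1-\sigma)\}^{-1}\exp(\eta+\eta'-\Gamma)$. Since the law of $S$ is fixed, its score is also the conditional score given $S$. Holding $(Y,\Theta,S)$ fixed, we find
$$\dot\eta=\frac{\ell-\eta}\sigma,\qquad \dot\eta'=\frac{\eta'-\ell-\dot b_\sigma}{1-\sigma},\qquad \dot\Gamma=\Gamma\{(Q-\sigma)(\dot\eta-\dot\eta')-\zeta+\dot D_2\}.$$
Both $\eta$ and $\eta'$ differ from $\log\Gamma$ by $O(1+|\zeta|)$, and $|Q-\sigma|\le\min(1,|\zeta|)$. With (A.2), this yields
$$|\text{score}|\lesssim(1+|\log\Gamma-\ell|+|\zeta|)\,\{1+\Gamma\min(1,\sqrt D)\}. \tag{A.4}$$

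For $S=s\ge0$, (A.2) and (A.3) bound the right side by a multiple of $e^{s/2}(1+|s-\ell|)(1+\mathcal E)^3$.

For $S=s<0$ we have $\mathcal E\le\Gamma\le1+\mathcal E$. All conditional moments of $\Gamma$ and $|\log\Gamma|$ are then bounded, and it remains to control $\zeta$. Let $f_0(x)=\exp(2x-e^x)$ be the density of $\log\Gamma$. Since $P(D_2>x)\le P(D>x)\le e^{-x}$ for all real $x$,
$$Ef_0(u+D_2)=\int f_0'(x)P(D_2>x-u)\,dx\lesssim e^u .$$
Using $g'(s)\ge e^{s-1}$ and $e^{D_1}\le Q^{-\sigma}(1-Q)^{\sigma-1}$, we obtain
$$E(\zeta^4\mid S=s)=\frac{E\{\zeta^4f_0(s+D_1+D_2)\}}{g'(s)}\lesssim E(\zeta^4e^{D_1})\lesssim1 .$$
The Cauchy–Schwarz inequality applied to (A.4) now gives $I(s)\lesssim(1+\ell)^2$ for $s<0$. Combining the two cases,
$$I(s)\lesssim(1+\ell)^2+e^s(1+|s-\ell|)^2 . \tag{A.5}$$

Take $\ell=\log L$. Since $u(1+|\log u|)^2\lesssim1+u^2$, (A.5) gives $I(s)\lesssim L+e^{2s}/L$. Lemma A2 with $x_i=e^{S_i}/2$ and $a=2$ gives $\mathcal I\lesssim nL$. On the interval used in Lemma A1 we have $|\mu|\le(\log L)/\sqrt{nL}\le1$, so the path stays in $\mathcal F$.

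### B4. Blind selection

Whether subject $i$ is selected cannot depend on its own answer. For a blind procedure, the event $\{i\in\mathcal R\}$ is therefore independent of $S_i$. Hence $\mathcal I\le nEI(S)\lesssim n$ for all three links, using (A.5) with $\ell=0$ for PH. ∎

## Appendix C. Lower Bounds in Theorem 2

We use the following fact here and in Appendix D. Suppose $V$ has density proportional to $e^{-\varphi}$ on $\mathbb R$, with $\varphi(v)-v^2/2$ convex and mode $v^*$. Then
$$E(V-v^*)^2\le E\{(V-v^*)\varphi'(V)\}=1. \tag{A.6}$$

Take $(Z,C)$ as in (C1), $h^\circ=\log$, $\|\beta^\circ\|=1$, $\sigma\in[1/3,2/3]$ and $\mu=0$. Let all $\epsilon_k^\circ$ equal one variable with density proportional to $e^{-\psi}$, where $\psi(x)=(1+x^2)^{\gamma/2}$. Note that $0\le\psi''\le2$ and $|\psi'(x)|\le2|x|^{\gamma-1}$.

**Membership in the class.** Let $F_\sigma$ be the distribution function of $\epsilon_1^\circ+\xi$. Convolution and integration preserve log-concavity, so $(\log F_\sigma)''\le0$. The function $e^{x^2}F_\sigma(x)$ is a mixture over $a$ of the log-convex functions $e^{x^2-\psi(x-a)}$, so $(\log F_\sigma)''\ge-2$. The inequalities
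$$\tfrac12P(\epsilon_1^\circ\le x)\le F_\sigma(x)\le P(\epsilon_1^\circ\le x/2)+P(\xi\le x/2)$$
give $-\log F_\sigma(x)\asymp|x|^\gamma$ as $x\to-\infty$. Comparing the derivative of $\log F_\sigma$ with its chords on $[2x,x]$ and $[x,0]$ gives $(\log F_\sigma)'(x)\asymp|x|^{\gamma-1}$. These bounds are uniform in $\sigma$ and persist when the error is divided by $\sigma$. The family thus lies in $\mathcal P_\gamma(M)$ for large $M$. The blind lower bound follows from Appendix B, which uses only $\mu=0$ for probit.

**Sequential selection.** Put $W=S+\epsilon_1^\circ$. Given $W=w$, the density of $S$ is proportional to $\exp\{-s^2/2-\psi(w-s)\}$. Its mode solves $s=\psi'(w-s)$ and so has absolute value at most $|\psi'(w)|$. By (A.6),
$$E(S^2\mid W)\lesssim1+|W|^{2\gamma-2}.$$
The event $\{i\in\mathcal R\}$ is determined by the unlabeled data, the randomization and the answers of other subjects. It is therefore independent of $S_i$ given $W_i$. Also $E\exp(c|W|^\gamma)<\infty$ for small $c$. Lemma A2 now gives
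$$E\sum_{i\in\mathcal R}(1+|S_i|^a)\lesssim nL^{a(1-1/\gamma)},\qquad a=1,2. \tag{A.7}$$
The case $a=2$, together with (A.1) and Lemma A1, proves the sequential lower bound.

**One-wave selection.** We now use the information in the binary answer. Given $\mathcal D$, the label has success probability $\Phi(z)$, where
$$z=\frac{A-\sigma^2S}{\sigma\sqrt{1-\sigma^2}},\qquad |\dot z|\lesssim|S|+|z|.$$
Its information is $\dot z^2w(z)$, with $w=\phi^2/\{\Phi(1-\Phi)\}$. Each nonzero value of $z$ is taken at most twice as $\sigma$ varies, because it yields a quadratic equation in $\sigma^2$ with leading coefficient $S^2+z^2$. A change of variables gives
$$\int I_i(\sigma)\,d\sigma\lesssim\int_{\mathbb R}(|S_i|+|z|)w(z)\,dz\lesssim1+|S_i| .$$
For a one-wave procedure, $\mathcal R$ is a function of $\mathcal D$, whose law is free of $\sigma$. By (A.7) with $a=1$, we get $\int\mathcal I\lesssim nL^{1-1/\gamma}=a_n^{-2}$, and hence $\int\mathcal I^{1/2}\lesssim a_n^{-1}$. We can therefore divide $[1/3,2/3]$ into $O(a_n^{-1})$ equal intervals so that one of them satisfies the hypothesis of Lemma A1. ∎

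## Appendix D. Asymptotic Properties of the Probit Estimator

All statements below are uniform over $\mathcal P_\gamma(M)$. We condition successively on the five parts of the cohort and discard events whose probability tends to zero. In particular, each part has order $N$ records.

### D1. Reduction to one covariate

Let $b=-\beta/\|\beta\|$ and $v_0=(1+\|\beta\|^2)^{1/2}$. By normality,
$$-E\{ZI(\mathcal T_1\le1)\}=b\,\frac{\|\beta\|}{v_0}\,E\phi\left\{\frac{h(1)-\epsilon_1}{v_0}\right\}.$$
The multiplier of $b$ is bounded below, since (C3) gives $F(-e_0)-F(-e_0-1)\gtrsim1$. Thus $\|\hat b-b\|=O_p(N^{-1/2})$ and $1-b^\top\hat b=O_p(N^{-1})$.

Given $\hat b$, a new record satisfies
$$h(T)=\|\beta\|(b^\top\hat b)X+s\eta^*,\qquad s^2=1+\|\beta\|^2\{1-(b^\top\hat b)^2\},$$
where $\eta^*$ is standard normal and independent of $(X,C,\epsilon)$. Divide $h$ and $\epsilon$ by $s$ and keep the same notation. This gives the model of Step 1, with $\theta=\|\beta\|+O_p(N^{-1})$. Conditions (C2) and (C3) hold with $2M$ in place of $M$. Since $N\ge nL$, errors of order $N^{-1/2}$ are $O(a_n)$ in all three cases. It remains to estimate $\theta$.

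### D2. The pilot estimators

Put $\tau=h/\sqrt{1+\theta^2}$. Then
$$E(\delta\mid C)=\Phi\{\tau(C)\},\qquad E(X\delta)=-\frac{\theta}{\sqrt{1+\theta^2}}\int_1^2\phi(\tau). \tag{A.8}$$
Divide $[1,2]$ into $n_0=\lceil n^{1/4}\rceil$ equal bins, and review $\lfloor n/(2n_0)\rfloor$ records from each. Truncate each bin mean of $\delta$ to $[c_0,1-c_0]$, where $c_0=\Phi(-2M)/2$, and apply $\Phi^{-1}$. Let $\tilde\tau$ interpolate these values linearly between bin midpoints, with linear extension to the endpoints.

The errors at the midpoints are independent. By Taylor expansion, they have bias $O(n_0^{-2}+n_0/n)=O(n^{-1/2})$ and variance $O(n_0/n)$. The interpolation error for $\tau$ is $O(n_0^{-2})$, and each interpolation basis function has absolute integral $O(n_0^{-1})$. Consequently, for any nonrandom $w$ with $\|w\|_\infty\lesssim1$,
$$\int_1^2(\tilde\tau-\tau)^2=O_p(n^{-3/4}),\qquad \int_1^2(\tilde\tau')^2=O_p(1),\qquad \int_1^2(\tilde\tau-\tau)w=O_p(n^{-1/2}). \tag{A.9}$$

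Define $\tilde\theta$ as the value in $[(2M)^{-1},2M]$ that best solves the second equation in (A.8), with $\tilde\tau$ and the sample mean of $X\delta$ substituted. By (A.9), $\int\{\phi(\tilde\tau)-\phi(\tau)\}=O_p(n^{-1/2})$. Hence $\tilde\theta-\theta=O_p(n^{-1/2})$. The estimator $\tilde h=(1+\tilde\theta^2)^{1/2}\tilde\tau$ of $h$ then satisfies the same bounds (A.9). The pilot selection is blind, so $-\tilde\theta\hat b$ attains the blind rate.

### D3. Supply of charts

For fixed $\kappa<1$ we have $e^{-\kappa L}\to0$ and $Ne^{-\kappa L}\to\infty$. The proxy $\mathcal T_1$ has a continuous law and $P(\mathcal T_1<1)\gtrsim1$. Hence $t<1$, so that $\mathcal A$ is observable, and $e^{\kappa L}P(\mathcal A)\in[1/2,2]$. With $y=h(t)$,
$$F(y)/2\le P(\mathcal A)\le F(y/2)+P(V\le y/2).$$
By (C3), $y\to-\infty$ and $|y|^\gamma\asymp\kappa L$, with constants that do not depend on $\kappa$. Define $x^*=r(y)/\theta$. We can choose $B=B(M,\gamma)$ so that
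$$B^{-1}(\kappa L)^{1-1/\gamma}\le x^*\le B(\kappa L)^{1-1/\gamma}. \tag{A.10}$$

Let $f(x)=\phi(x)P(\mathcal A\mid X=x)$. Since $\gamma\le2$, we have $(J+1)^2\lesssim\kappa L$. Thus, for some $B'=B'(M,\gamma)\ge1$,
$$f(x)\ge\phi(x)\Phi(-\theta x)F(y)\ge e^{-B'\kappa L},\qquad 0\le x\le J+1 .$$
Set $\kappa=1/(8B')$. Every half-cell then has probability at least $e^{-L/8}$. Chebyshev's inequality and a union bound over the $O(\sqrt L)$ cells give
$$\max_j\left|\lambda_j-\log\frac{\int_{j-1}^jf}{\int_j^{j+1}f}\right|\le1 . \tag{A.11}$$

In particular $|\lambda_j|\le L/8+1$. The expected number of accepted records in each cell is therefore at least a multiple of $Ne^{-3L/8}\asymp ne^{5L/8}$. By the same union bound, every cell supplies at least $n$ of them. We may regard the reviewed records of cell $j$ as independent draws from (4), with $C$ independent and uniform.

### D4. The selected cell

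Let $\bar v(x)$ be the mean of $\pi_x$. Differentiation gives
$$-(\log f)'(x)=(1+\theta^2)x-\theta\bar v(x).$$
The log ratio in (A.11) lies between the extremes of this function on $[j-1,j+1]$. So for some $x_j$ in that interval,
$$d_j=-\theta\bar v(x_j)+O(1). \tag{A.12}$$

The function $F_*(u)=F\{\min(u,-e_0)\}$ is log-concave and satisfies $F_*\le F\le2MF_*$. Hence $\pi_x$ is within constant factors of the density proportional to $e^{-\varphi_x}$, where
$$\varphi_x(v)=(v-\theta x)^2/2-\log F_*(y-v).$$
Here $\varphi_x(v)-v^2/2$ is convex, $\varphi_x'(0)=\theta(x^*-x)$, and $\varphi_x''\le1+2M$ on $(y+e_0,\infty)$. Let $v_x$ minimize $\varphi_x$. By (A.6) and these three properties,
$$|\bar v(x)-v_x|\lesssim1,\qquad |v_x|\le\theta|x-x^*|,\qquad |x-x^*|\lesssim|v_x|\ \text{ if }v_x>y+e_0 .$$
Since $y\to-\infty$, these bounds and (A.12) show that $d_j=O(1)$ if and only if $|j-x^*|=O(1)$.

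By (A.10), some cell has $|j-x^*|\le1$. The criterion in Step 4 differs from $|d_j|$ by at most $J|\tilde\theta^2-\theta^2|=o_p(1)$. Therefore $d_{\hat\jmath}=O(1)$. It follows that, for a constant $B''$, the index $\hat\jmath$ belongs to
$$\mathcal J=\{j:|j-x^*|\le B''\}.$$
This set has bounded size and does not depend on the pilot.

For $j\in\mathcal J$, the ratio $\pi_j(v)/\pi_j(0)$ is at most $\exp\{O(1+|v|)-v^2/2\}$ everywhere, and it is bounded below on $|v|\le2M$. By (4) and (C2), the density of $(U,T)$ is then bounded above and away from zero on $(-1,1)\times[1,2]$.

### D5. Error of the final estimator

Fix $j\in\mathcal J$, condition on the pilot, and divide the numerator and denominator of (7) by $m$. By (6), the denominator has mean $-E\{\omega(T)k(U)\}$, which is bounded away from zero. By (A.9), both averages have conditional variance $O_p(1/m)$.

If $(\tilde\theta,\tilde h)$ were replaced by $(\theta,h)$, then (5) and (6) would make the ratio of the two means exactly $d_j$. By (6), using the pilot changes the mean of the numerator by
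$$O(|\tilde\theta-\theta|)+\int_1^2(\tilde\theta\tilde h-\theta h)\,w_j,\qquad w_j(s)=\omega(s)\int_{-1}^1k(u)f_{U,T}(u,s)\,du .$$
The function $w_j$ is bounded and does not depend on the pilot. This change is thus $O_p(n^{-1/2})$ by (A.9).

Since $\mathcal J$ has bounded size, $\hat d-d_{\hat\jmath}=O_p(m^{-1/2})$. By (8) and (A.10),
$$\hat\theta^2-\theta^2=(d_{\hat\jmath}-\hat d)/\hat\jmath=O_p\{m^{-1/2}L^{-(1-1/\gamma)}\}.$$
For two waves $m\asymp n$, and for one wave $m\asymp n/L^{1-1/\gamma}$. Both procedures use at most $n$ reviews. Together with D1, this gives the stated rates. ∎

## Appendix E. Proof of Theorem 3

**First wave.** Review $\lfloor n/2\rfloor$ random charts from one half of the cohort. Maximum likelihood in the regular binary model $P(\delta=1\mid A)=g\{(A-\mu)/\sigma\}$, over the compact parameter set of $\mathcal F$, gives uniformly root-$n$ consistent estimators $(\tilde\sigma,\tilde\mu)$.

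Put $\Lambda=L/8$, $s_0=\log\Lambda$ and $y(s)=\mu+\sigma(s+\log\sigma)$. Let $\tilde y(s)$ be the pilot version of $y(s)$. In the notation of B3,
$$Y-y(S)=\sigma\{D+\log(Q/\sigma)\},\qquad |\log(Q/\sigma)|\le|\zeta| .$$
On $[s_0-3,s_0]$ we have $\tilde y-y=O_p(s_0/\sqrt n)=o_p(\Lambda^{-1/2})$. By (A.2) and (A.3), there is a constant $B_0$ such that, with probability tending to one, a new subject satisfies
$$P\{|Y-\tilde y(s)|\le B_0\Lambda^{-1/2}\mid S=s\}\ge1/2,\qquad s_0-3\le s\le s_0 . \tag{A.13}$$

**Second wave.** Define the parallelogram
$$\Pi=\{(a,s):s_0-3\le s\le s_0,\ |a-\tilde y(s)|\le2B_0\Lambda^{-1/2}\},$$
whose area is $|\Pi|\asymp\Lambda^{-1/2}$. Both proxies are uncensored exactly when $S-\Xi\le A$. In that case $S=2\log\mathcal T_1-\log\mathcal T_2+\beta^{\circ\top}Z$ is observed.

The sub-density of $(A,S)$ on this event is the known function $\varrho(a,s)=f_A(a)g'(s)e^{-(s-a)_+}$, where $f_A$ is the density of $A$. On $\Pi$ it is at least $\exp\{-\Lambda-O(s_0^2)\}\ge e^{-L/4}$ for large $L$.

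From the other half of the cohort, accept each such record in $\Pi$ with probability $e^{-L/4}/\varrho(A,S)$. Since $N|\Pi|e^{-L/4}/n\to\infty$, we can review $\lfloor n/2\rfloor$ accepted records with probability tending to one. For these records $(A,S)$ is uniform on $\Pi$, and $Y$ has conditional density $q(\cdot\mid S)$. For any smooth $\Psi(u,s)$ supported in $\Pi$, integration by parts gives
$$E\{-|\Pi|\,\delta\,\partial_u\Psi(A,S)\}=\iint\Psi(u,s)\,q(u\mid s)\,du\,ds . \tag{A.14}$$

**Estimating equations.** Let $u_0=\tilde y(s_0)$. Reparametrize by $\alpha_0=\{u_0-y(s_0)\}/\sigma$ and $\alpha_1=1/\sigma$. The pilot value is $\tilde\alpha=(0,1/\tilde\sigma)$, and $\tilde\alpha-\alpha=O_p(s_0/\sqrt n)$. Since $q(u\mid s)=f_Y(u)f_\xi(s-u)/g'(s)$,
$$(\partial_u+\partial_s)\log q=\alpha_1-1+e^s-\Lambda e^{\alpha_0+\alpha_1(u-u_0)}=:\psi_\alpha(u,s).$$

Choose a smooth $\chi$ with $I_{[-B_0,B_0]}\le\chi\le I_{[-2B_0,2B_0]}$. Choose smooth probability densities $k_1$ and $k_2$ supported in $(-3,-2)$ and $(-1,0)$. For $l=1,2$, put
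$$\chi_l(u,s)=\chi[\sqrt\Lambda\{u-\tilde y(s)\}]\,k_l(s-s_0),\qquad \Psi_{l,a}=\Lambda^{-1}\{(\partial_u+\partial_s)\chi_l+\chi_l\psi_a\},$$
where $a\in\mathbb R^2$. Let $H_l(a)=\iint\Psi_{l,a}\,q$, with $q$ the true conditional density. Integration by parts gives $H(\alpha)=0$. The second derivatives of $H$ are bounded near $\alpha$.

The $l$th row of $\nabla H(\tilde\alpha)$ is $-w_l(1,z_l)+O(\Lambda^{-1})$. Here $w_l=\iint\chi_le^{(u-u_0)/\tilde\sigma}q$, and $z_l$ is the corresponding weighted mean of $u-u_0$. By (A.13), $w_l\asymp1$. The supports of $k_1$ and $k_2$ give $z_l=O(1)$ and $z_2-z_1\ge\sigma_1-o(1)$. Hence $\nabla H(\tilde\alpha)$ has a bounded inverse.

**One-step estimator.** On $\Pi$ we have $\psi_{\tilde\alpha}=O(\sqrt\Lambda)$ and $\partial_u\psi_{\tilde\alpha}=O(\Lambda)$. It follows that, at $a=\tilde\alpha$,
$$|\Pi|\,|\partial_u\Psi_{l,a}|\lesssim\Lambda^{-1/2},\qquad |\Pi|\,\|\partial_u\nabla_a\Psi_{l,a}\|\lesssim1 .$$
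Sample averages based on (A.14) therefore estimate $H(\tilde\alpha)$ with error $O_p\{(n\Lambda)^{-1/2}\}$ and $\nabla H(\tilde\alpha)$ with error $O_p(n^{-1/2})$. One Newton step from $\tilde\alpha$ with these estimates yields
$$\hat\alpha-\alpha=O_p\{(n\Lambda)^{-1/2}+s_0^2/n\}=O_p\{(nL)^{-1/2}\},$$
where the last equality uses (3). The estimator $\hat\beta=\hat\alpha_1\beta^\circ$ has the stated rate. ∎
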